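# How Much Strength Can Support Penalties Borrow? Exact Limits for Sparse Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-task best subset selection with a penalty on the supports alone, such as the Zbar penalty of Behdin, Loewinger, Kishida, Parmigiani and Mazumder. There are $K$ tasks with independent standard Gaussian designs, $s$ nonzero coefficients each, $\log(Ks)=o(\log p)$ and $n\gg s\log p$. We measure squared coefficients in units of the single-task threshold $2\sigma^2\log p/n$. If all of them are at most a constant $\theta<1/2$ and $n\gg s^3\log p$, then for every penalty weight Zbar selects each relevant covariate in all tasks or in none.

Next, suppose each relevant covariate is used by at least $m<K$ tasks. For sufficiently large $s$, we find the exact support recovery threshold of the best penalty that compares at most $r$ supports at a time. For $r=2$ it is $1-\frac{m-1}{2(K-1)}$, and Zbar attains it. The information-theoretic threshold is $1/m$. For $2\le m\le K/2$, reaching it takes $r\asymp\sqrt{K/m}\,\log m$, and we identify the two leading terms of the required order.

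## 1 Introduction

In sparse multi-task regression we observe $K\ge2$ datasets $(\mathbb X_k,y_k)$ on the same $p$ covariates and want to learn which covariates matter in each. A covariate that is hard to detect in one task may be easy to detect across several. Behdin et al. (2022) exploit this with an integer program that penalizes disagreement between the supports while letting them differ. We ask how much such a penalty can gain over separate regressions. We first recall the single-task benchmark and the closest multi-task results.

### 1.1 Best Subset Selection

Consider one task with $n$ observations, a standard Gaussian design and noise variance $\sigma^2$. When $\log s=o(\log p)$ and $n\gg s\log p$, exact support recovery becomes possible once the squared nonzero coefficients exceed
$$\tau=\frac{2\sigma^2\log p}{n}$$
(see Butucea et al., 2018; Ndaoud and Tsybakov, 2020). This is the improvement in fit offered by the luckiest irrelevant covariate. We write squared coefficients as $\theta\tau$, so borrowing strength means succeeding at some $\theta<1$.

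### 1.2 Multi-task Learning

Group penalties help when supports coincide (Lounici et al., 2011; Obozinski et al., 2011). For two tasks with partly overlapping supports, Negahban and Wainwright (2011) and Jalali et al. (2013) found sharp sample size thresholds for particular convex penalties. Kolar et al. (2011) let each relevant covariate be active in a fraction of many tasks, and compared three convex penalties for recovering the union of the supports. More recently, Li and Li (2026) obtained minimax rates by penalizing pairwise differences of coefficient *values*. Tian et al. (2026) proved lower bounds for broad families of regularizers under task contamination.

The Zbar penalty of Behdin et al. (2022) acts on pairwise differences of *supports*. It is meant to avoid the "all-in or all-out" selection made by group penalties. Their prediction bound (Theorem 1) has the same order as that of separate regressions. With equal signal and noise levels, their exact recovery guarantee (Corollary 4) assumes a common support and needs $\theta$ above an unspecified constant. We know of no earlier result that limits how far these guarantees can be improved by better tuning or by another pairwise penalty.

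### 1.3 Outline of our approach and contributions

An irrelevant covariate improves the fit by at most about $\tau$ in total, however many tasks select it. The ideal penalty therefore charges $\tau$ for each covariate in the *union* of the supports. Zbar sees only pairwise *intersections*, and these determine the size of a union poorly. This suggests classifying penalties by their *order*, the number of supports that they intersect at a time.

Approximating a union from low-order intersections is the problem of Linial and Nisan (1990); see also Kahn et al. (1996). We borrow their method of symmetrization, linear programming and Chebyshev polynomials. Wu and Yang (2019) use related tools to estimate a support size under a minimum mass assumption. Our linear program differs from both, because a penalty must also discourage adding tasks to a true covariate or removing tasks from it.

Our contributions, all under the Gaussian model of Section 3 and without penalties on coefficient values, are as follows.

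**(1)** If every squared coefficient is at most $\theta\tau$ for a fixed $\theta<1/2$, and $n\gg s^3\log p$, the whole Zbar path is all-in or all-out on the relevant covariates (Theorem 1). This holds for every true pattern, and the constant $1/2$ is sharp.

**(2)** Suppose each relevant covariate is used by at least $m$ tasks. For sufficiently large $s$, the best threshold of any penalty of order $r$ is the value $\theta_r$ of an explicit linear program (Theorem 2). The lower bound allows nonconvex penalties, hard constraints and tuning that knows the truth. Zbar is optimal at order two, but gains less than a factor of two when $m<K$.

**(3)** For $2\le m\le K/2$, we determine $\theta_r$ up to absolute constants and find the order at which it reaches the information-theoretic limit (Theorem 3). For nonrandom polynomial penalties, the lower bound holds up to a constant factor for every $s\ge2$ (Proposition 2).

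The table summarizes the thresholds for $2\le m\le K/2$ and large $s$. Here $\psi=\operatorname{artanh}\sqrt{(m-1)/(K-1)}$.

| Method | Best threshold for $\theta$ |
|---|---|
| Order 1 (separate regressions) | $1$ |
| Order 2 (attained by Zbar) | $1-\frac{m-1}{2(K-1)}$ |
| Order $r$ | $\theta_r\asymp \frac1m+(1+r\psi)e^{-2r\psi}$ |
| Any estimator | $1/m$ |

## 2 Methods

**Notation:** A *pattern* $Z=(z_1,\dots,z_K)\in\{0,1\}^{p\times K}$ encodes supports $S_1,\dots,S_K\subseteq[p]$. We write $|Z|$ for its number of nonzero entries and $m_j(Z)$ for the number of tasks that use covariate $j$. For nonempty $U\subseteq[K]$, let $N_U(Z)=|\bigcap_{k\in U}S_k|$. Hamming distance is denoted by $d_H$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

### 2.1 Estimators

Define the normalized loss
$$L(Z)=\sum_{k=1}^K L_k(S_k),\qquad L_k(S)=\frac1{n\tau}\min_{\operatorname{supp}(\beta)\subseteq S}\|y_k-\mathbb X_k\beta\|_2^2 .$$
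We consider the estimators
$$\hat Z\in\arg\min_Z\ L(Z)+P(Z)\qquad\text{s.t.}\quad |S_k|\le s'\ \ \forall k\in[K],\tag{1}$$
with $\hat\beta_k$ the least squares fit on the selected support. The budget $s'$ equals $s$ unless stated otherwise. The Zbar estimator with weight $\delta\ge0$ takes $P=(\delta/\tau)H$, where
$$H(Z)=\sum_{k=1}^K\|z_k-\bar z\|_2^2=\frac1K\sum_{j=1}^p m_j(Z)\,(K-m_j(Z))$$
and $\bar z$ is the average of the $z_k$. This is problem (HET) of Behdin et al. (2022) with $\lambda=\alpha=0$, the case treated in their support recovery theory.

**Definition 1 (Order).** A penalty has *order $r$* if $P(Z)=\Phi\big((N_U(Z))_{1\le|U|\le r}\big)$ for some function $\Phi$ with values in $\mathbb R\cup\{+\infty\}$, and $P$ is finite at some feasible pattern. The function $\Phi$ may depend on the data and on the true coefficients.

By inclusion–exclusion, this covers any sum of terms that each involve at most $r$ tasks and ignore the labels of the covariates. Zbar has order two, since $KH=\sum_{k<l}|S_k\triangle S_l|$. So does every weighted, truncated or constrained version of it. If $f$ is a polynomial of degree at most $r$ with $f(0)=0$, then
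$$P_f(Z)=\sum_{j=1}^p f(m_j(Z))$$
has order $r$, because $\sum_j\binom{m_j(Z)}{i}=\sum_{|U|=i}N_U(Z)$.

### 2.2 A Linear Program

**Definition 2.** For $m,r\in[K]$, let $\theta_r=\theta_r(K,m)$ be the least $\theta$ for which some real polynomial $f$ of degree at most $r$, with $f(0)=0$, satisfies the following at integer arguments:
$$f(t)\ge1\quad(1\le t\le K),\qquad f(a)-f(b)\le\theta\,(a-b)_+\quad(m\le a\le K,\ 0\le b\le K).\tag{2}$$

The first constraint excludes irrelevant covariates. The second protects a true covariate used by $a$ tasks from being assigned to $b$ tasks.

The pair $(a,b)=(m,0)$ gives $\theta_r\ge1/m$, and $f(t)=t$ gives $\theta_r\le1$. The same pair shows that $\theta_1=1$. Interpolating $f(1)=\dots=f(K)=1$ shows that $\theta_K=1/m$; in that case $P_f$ is the size of the union of the supports.

## 3 Statistical Theory

**Model Setup:** For $k\in[K]$ we observe $y_k=\mathbb X_k\beta_k^*+\xi_k$. The matrices $\mathbb X_k\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,1)$ entries, the noise is $\xi_k\sim\mathcal N(0,\sigma^2I)$, and all of these are independent. Each $\beta_k^*$ has support $S_k^*$ of size at most $s$. The true pattern is $Z^*$, and covariate $j$ is *relevant* if $m_j(Z^*)\ge1$.

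**Assumption.** Throughout, $p\to\infty$, $\log(Ks)=o(\log p)$ and $s\log p=o(n)$.

Parameters may vary with $p$ unless they are called fixed. We write w.h.p. for "with probability tending to one, uniformly over the coefficient matrices considered". This model is a special case of the one in Behdin et al. (2022), so our lower bounds also limit what can be proved in theirs. All proofs are in Appendix A.

### 3.1 The Zbar Path under Weak Signals

**Theorem 1.** *Fix $\theta<1/2$. Suppose that $(\beta^*_{k,j})^2\le\theta\tau$ for all $k,j$ and that $s^3\log p=o(n)$. Then w.h.p., simultaneously for all $\delta\ge0$ and all budgets $s'\le s$, every optimal Zbar solution satisfies*
$$m_j(\hat Z)\in\{0,K\}\ \text{ for relevant } j,\qquad m_j(\hat Z)\in\{0,1,K\}\ \text{ for irrelevant } j.$$

Thus every solution is regular in the sense of Behdin et al. (2022, Definition 2), whatever the truth is. Moreover, every covariate selected by some tasks but not all is a false discovery. Since the statement covers the whole path, it also covers a cross-validated $\delta$.

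**Corollary 1.** *Under the assumptions of Theorem 1, w.h.p. every such solution has*
$$d_H(\hat Z,Z^*)\ge\sum_j\min\{m_j(Z^*),K-m_j(Z^*)\}.$$
*Suppose further that the tasks form two groups of size $K/2$, that each group has a common support of size $s$, that the two supports are disjoint, and that all nonzero coefficients equal $\sqrt{\theta\tau}>0$. Then w.h.p. every such solution has*
$$\sum_{k=1}^K\frac1n\|\mathbb X_k(\hat\beta_k-\beta_k^*)\|_2^2\ \ge\ (1-o(1))\,\theta\,\frac{\sigma^2Ks\log p}{n}.$$

In this example, no choice of $\delta$ improves the order of the prediction bound of Behdin et al. (2022, Theorem 1). The loss is due to the estimator. If $K\ge4/\theta$, the penalty on the union recovers $Z^*$ by Theorem 2(a) below, and its prediction error is $O_P(\sigma^2Ks/n)$.

### 3.2 The Exact Threshold at Each Order

For $\theta>0$, let $\mathcal B(m,\theta)$ be the set of coefficient matrices in which

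- every task has exactly $s$ nonzero coefficients,
- every nonzero coefficient has square at least $\theta\tau$, and
- every relevant covariate is used by at least $m$ tasks.

A penalty *recovers* $\mathcal B(m,\theta)$ if w.h.p. $Z^*$ is the unique solution of (1).

**Theorem 2.** *Fix $\eta>0$ and let $m,r\in[K]$.*

*(a) If $\theta\ge\theta_r+\eta$ and $f$ is optimal in Definition 2, then $P_f$ recovers $\mathcal B(m,\theta)$.*

*(b) There is an integer $s_0=s_0(K,m,r)$ with the following property. If $0<\theta\le\theta_r-\eta$ and $s\ge s_0$, there is a matrix in $\mathcal B(m,\theta)$ for which w.h.p., simultaneously for all penalties of order $r$ and all budgets, every solution of (1) satisfies*
$$d_H(\hat Z,Z^*)>\frac{s}{4s_0}.$$

For fixed $K,m,r$ and $s\ge s_0$, the number $\theta_r$ is therefore the exact threshold. Below it, the number of mistakes is proportional to $s$. The next result shows that $\theta_K=1/m$ is the limit for all estimators.

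**Proposition 1.** *Fix $\eta>0$. Suppose that $s\ge m$ or $m\le K/2$. If $m\theta\le1-\eta$, then every estimator $\hat Z$ satisfies $\inf_{\mathcal B(m,\theta)}\mathbb P(\hat Z=Z^*)\to0$.*

For pairwise penalties the linear program has a closed form.

**Corollary 2.** *Fix $\eta>0$. If $m\le K-1$, then*
$$\theta_2=1-\frac{m-1}{2(K-1)}>\frac12,$$
*and Zbar with $\delta=\frac K{K-1}\frac{\sigma^2\log p}n$ recovers $\mathcal B(m,\theta_2+\eta)$. If $m=K$, then $\theta_2=1/K$, and Zbar with $\delta=\tau$ recovers $\mathcal B(K,\theta_2+\eta)$.*

Zbar is thus optimal among all penalties of order two, and one value of $\delta$ serves every $m<K$. Its gain over separate regressions is a factor of $K$ under an exactly common support. The worst-case gain drops to $2-2/K$ as soon as each covariate may be absent from a single task, although a gain of $K-1$ is still possible.

**Remark 1.** The constant $1/2$ in Theorem 1 is sharp. Given $\theta>1/2$, choose $K$ with $K/(2K-2)<\theta$. Take $K$ relevant covariates, each absent from a different single task, with nonzero coefficients $\sqrt{\theta\tau}$. Zbar recovers this pattern by Corollary 2.

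### 3.3 The Order Needed to Borrow Strength

**Theorem 3.** *Let $2\le m\le K/2$ and $r\in[K]$, and put $\psi=\operatorname{artanh}\sqrt{(m-1)/(K-1)}$. For absolute constants $c,C>0$,*
$$\max\Big\{\frac1m,\ c\,(1+r\psi)e^{-2r\psi}\Big\}\ \le\ \theta_r\ \le\ \max\Big\{\frac1m,\ C\,(1+r\psi)e^{-2r\psi}\Big\}.\tag{3}$$
*Moreover, $\theta_r\ge1-10r^2m/K$.*

Penalties of order $o(\sqrt{K/m})$ therefore gain asymptotically nothing in the worst case. Beyond that order the gain grows exponentially until it equals $m$.

**Corollary 3.** *For $2\le m\le K/2$, the least $r$ with $\theta_r=1/m$ satisfies*
$$r^*=\frac{\log m+\log\log m+O(1)}{2\psi}\qquad\text{and}\qquad r^*\asymp\sqrt{K/m}\,\log m,$$
*with absolute implied constants.*

Our construction for Theorem 2(b) has $s_0\ge(K-1)!$. For polynomial penalties, two nonzero coefficients per task already force the same bound up to a constant.

**Proposition 2.** *Fix $K,m,r,\theta$ with $2\le m\le K/2$ and $r\in[K]$, and let $s\ge2$. Let $f$ be a nonrandom polynomial of degree at most $r$ with $f(0)=0$, possibly depending on $p$. If $P_f$ recovers $\mathcal B(m,\theta)$, then $\theta\gtrsim\theta_r$.*

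## 4 Discussion

In our model, no pairwise support penalty has a better worst-case threshold than Zbar once $s$ is large. Yet Zbar cannot report a partly shared covariate when all signals are below half the single-task threshold. Closing the gap requires comparing many supports at once. Penalizing the size of their union does this, and needs only one extra binary variable per covariate in an integer program.

Our results concern global solutions of (1), and the upper bounds assume isotropic designs with equal sample sizes. The lower bounds do not cover the Bbar or ridge terms of Behdin et al. (2022), or a second stage that prunes a larger selected model. They also do not cover models in which the partly shared coefficients are known to be much stronger than the common ones. The exact threshold for $s<s_0$ remains open.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

We first show that the loss is nearly additive over the entries of a pattern. Let $\tilde\beta_k$ be the least squares fit on $S_k^*$, let $e_k$ be its residual, and let $x_{k,j}$ be column $j$ of $\mathbb X_k$. Put
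$$v_{k,j}=\begin{cases}\tilde\beta_{k,j},& j\in S_k^*,\\ x_{k,j}^Te_k/n,& j\notin S_k^*,\end{cases}\qquad w_{k,j}=\frac{v_{k,j}^2}{\tau},\qquad w_k(S)=\sum_{j\in S}w_{k,j}.$$
We call $w_{k,j}$ the *weight* of entry $(k,j)$.

**Lemma A.1.** *Fix $\varepsilon\in(0,1/4]$. For some nonrandom $\kappa\lesssim\sqrt{s\log p/n}$, the following hold w.h.p.*

*(a) For all $k$ and all $|S|\le2s$,*
$$\big|L_k(S)-L_k(S_k^*)+w_k(S)-w_k(S_k^*)\big|\le\kappa\,w_k(S\triangle S_k^*).$$

*(b) For all $k$ and all relevant $j$, $\big|\sqrt{w_{k,j}}-|\beta_{k,j}^*|/\sqrt\tau\big|\le\varepsilon$.*

*(c) For all irrelevant $j$ and all $T\subseteq[K]$, $\sum_{k\in T}w_{k,j}\le1+\varepsilon|T|$.*

*(d) For each $k$, at least $4Ks$ irrelevant covariates have $w_{k,j}\ge1-\varepsilon$.*

*Proof.* The singular values of an $n\times q$ standard Gaussian matrix, $q\le n$, lie within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $q=3s$ and $t^2=8s\log p$, and use a union bound over at most $Kp^{3s}$ submatrices. This gives $\kappa_0\lesssim\sqrt{s\log p/n}$ such that w.h.p.
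$$(1-\kappa_0)\|u\|_2^2\le\frac1n\|\mathbb X_ku\|_2^2\le(1+\kappa_0)\|u\|_2^2\qquad\text{for all $k$ and all }\|u\|_0\le3s.\tag{4}$$
We may assume $\kappa_0\le1/2$.

(a) Let $\beta$ be supported on $S$ and put $u=\beta-\tilde\beta_k$. Since $e_k$ is orthogonal to the columns in $S_k^*$,
$$\frac1n\|y_k-\mathbb X_k\beta\|_2^2-\frac1n\|e_k\|_2^2=\frac1n\|\mathbb X_ku\|_2^2-2\sum_{j\in S\setminus S_k^*}u_jv_{k,j}.$$
Here $u_j=-v_{k,j}$ on $S_k^*\setminus S$, and $u$ is free on $S$. Apply (4) and minimize over $u$. It follows that $L_k(S)-L_k(S_k^*)$ lies between the two numbers
$$(1\pm\kappa_0)\,w_k(S_k^*\setminus S)-(1\pm\kappa_0)^{-1}w_k(S\setminus S_k^*).$$
This proves (a) with $\kappa=2\kappa_0$.

For the other parts, condition on the noise and on the columns $x_{k,j}$ with $j\in S_k^*$. For $j\notin S_k^*$ we then have $w_{k,j}=\nu_kG_{k,j}^2/(2\log p)$, where the $G_{k,j}$ are independent standard normals and $\nu_k=\|e_k\|_2^2/(n\sigma^2)$. Put $\varepsilon'=\varepsilon/3$. Since $n\nu_k\sim\chi^2_{n-|S_k^*|}$, w.h.p. $|\nu_k-1|\le\varepsilon'$ for all $k$.

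(b) The variable $(v_{k,j}-\beta_{k,j}^*)/\sqrt\tau$ is conditionally centered Gaussian with variance at most $1/\log p$. For $j\notin S_k^*$ this follows from the last paragraph. For $j\in S_k^*$, condition instead on designs satisfying (4). A union bound over at most $K^2s$ pairs gives failure probability at most $2K^2s\,p^{-\varepsilon^2/2}+o(1)\to0$.

(c) Use $\mathbb P(\chi_t^2>x)\le(1-2\lambda)^{-t/2}e^{-\lambda x}$ with $1-2\lambda=1/\log p$. This gives
$$\mathbb P\big(\chi_t^2>2(1+\varepsilon't)\log p\big)\le(\log p)^{t/2}e^{1+t}p^{-1-\varepsilon't}.$$
Summing over $j$ and over sets $T$ of size $t$ gives at most $e\sum_{t\ge1}(eK\sqrt{\log p}\,p^{-\varepsilon'})^t\to0$. Finally, $(1+\varepsilon')(1+\varepsilon't)\le1+\varepsilon t$ for $t\ge1$.

(d) For each $k$, the number of irrelevant $j$ with $G_{k,j}^2\ge2(1-\varepsilon')\log p$ is binomial with mean $p^{\varepsilon'-o(1)}$. Since $Ks=p^{o(1)}$, a Chernoff bound and a union bound over $k$ finish the proof. ∎

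When modifying a pattern, we call $j$ *fresh for task $k$* if it is irrelevant, has not been used so far, and has $w_{k,j}\ge1-\varepsilon$. Below, each pattern has at most $2Ks$ entries and receives at most $2Ks$ fresh covariates. Part (d) therefore always supplies enough of them.

**Proof of Theorem 1.** Work on the event of Lemma A.1 with $11\varepsilon<1/2-\theta$. All weights are at most $2$, and those of relevant covariates are at most $\theta+2\varepsilon$. Since $s\kappa\to0$, part (a) gives, for large $p$,
$$L_k(S')-L_k(S)\le w_k(S)-w_k(S')+\varepsilon\qquad\text{whenever }|S|,|S'|\le s.\tag{5}$$

Let $\hat Z$ be optimal for the penalty $\gamma H$, where $\gamma=\delta/\tau$, and put $b_j=m_j(\hat Z)$. Call $j$ *isolated* if it is irrelevant and $b_j=1$. Let $\mathcal J$ be the set of selected covariates that are not isolated. For $j\in\mathcal J$, let $\bar w_j$ be the average of $w_{k,j}$ over the tasks that select $j$. We must show that $b_j=K$ for all $j\in\mathcal J$.

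*Step 1: if $\mathcal J$ is nonempty, $\gamma$ is large.* Take $j\in\mathcal J$, and replace it by a different fresh covariate in each task that selects it. This raises $H$ by $b_j(b_j-1)/K$. Optimality and (5) give
$$\gamma\,\frac{b_j-1}K\ge1-\bar w_j-2\varepsilon.$$
If $j$ is relevant, this implies $\gamma-\bar w_j\ge1-2\theta-6\varepsilon$. If $j$ is irrelevant, then $b_j\ge2$ and $\bar w_j\le1/b_j+\varepsilon$. In that case $\gamma(1-1/b_j)\ge1-1/b_j-3\varepsilon$, so $\gamma\ge1-6\varepsilon$ and $\gamma-\bar w_j\ge1/2-7\varepsilon$. In both cases,
$$\gamma-\bar w_j\ge\tfrac12-\theta-7\varepsilon.\tag{6}$$

*Step 2: such a $\gamma$ rewards copying one task to all others.* This step resembles Zykov symmetrization in extremal graph theory. Let $A_k=\hat S_k\cap\mathcal J$, and let $d_k$ be the number of isolated covariates in task $k$. Put
$$Q=\sum_{j\in\mathcal J}b_j(K-b_j)=\sum_{k<l}|A_k\triangle A_l|.$$
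For each $l\in[K]$, form $Z^{(l)}$ from $\hat Z$ by replacing $A_k$ with $A_l$ in every task $k$.

We restore the budget as follows. For each pair with $|A_l|>|A_k|$, let $x_{kl}=\min\{|A_l|-|A_k|,d_k\}$. In $Z^{(l)}$, task $k$ drops $x_{kl}$ isolated covariates. In $Z^{(k)}$, task $l$ gains $x_{kl}$ fresh covariates. The first support then has size $\max\{|A_k|+d_k,|A_l|\}\le s'$, and the second has size at most $|A_l|+d_l\le s'$. Hence every $Z^{(l)}$ is feasible.

Now sum over $l$ the change in the objective from $\hat Z$ to $Z^{(l)}$. There are three contributions.

- A covariate $j\in\mathcal J$ contributes nothing to any $H(Z^{(l)})$, which saves $\gamma b_j(K-b_j)$ in total. It is deleted in $K-b_j$ of the patterns, losing weight $b_j\bar w_j$ each time. It loses no weight in the others.
- Dropped and gained covariates are equal in number, so their penalty terms cancel. A dropped one has weight at most $1+\varepsilon$ and a gained one has weight at least $1-\varepsilon$. The net loss of weight is at most $2\varepsilon\sum x_{kl}\le2\varepsilon Q$.
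- Task $k$ changes in $Z^{(l)}$ only if $A_k\ne A_l$. The error terms in (5) therefore total at most $2\varepsilon Q$.

Optimality and (6) yield
$$0\le\sum_{j\in\mathcal J}b_j(K-b_j)(\bar w_j-\gamma+4\varepsilon)\le-\big(\tfrac12-\theta-11\varepsilon\big)Q.$$
Thus $Q=0$. The event used does not depend on $\delta$ or $s'$. ∎

### A.2 Proof of Corollary 1

The Hamming bound is immediate from Theorem 1. In the two-group example, each selected relevant covariate appears in every task, so at most $s$ of the $2s$ relevant covariates are selected. At least $Ks/2$ nonzero coefficients are therefore estimated as zero. By (4), the prediction error is at least $(1-\kappa_0)\theta\tau Ks/2$. ∎

### A.3 Proof of Theorem 2

The lower bound uses two patterns that no penalty of order $r$ can distinguish.

**Lemma A.2.** *There are integers $s_0,M\ge1$ and patterns $Y,Y'$ on a finite set of covariates, all depending only on $(K,m,r)$, such that:*

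1. *in $Y$, each task uses exactly $s_0$ covariates, and each used covariate is used by at least $m$ tasks;*
2. *$N_U(Y)=N_U(Y')$ whenever $1\le|U|\le r$;*
3. *exactly $M$ entries of $Y$ are absent from $Y'$;*
4. *exactly $\theta_rM$ covariates are used in $Y'$ and unused in $Y$.*

*Proof.* The linear program (2) is feasible, bounded and rational, so its dual has a rational optimal solution. After clearing denominators, we obtain nonnegative integers $u_t$ and $\mu_{ab}$, one for each constraint, and an integer $D\ge1$, such that
$$\sum_{a,b}\mu_{ab}(a-b)_+=D,\qquad\sum_tu_t=\theta_rD,$$
and
$$\sum_{a,b}\mu_{ab}f(a)=\sum_{a,b}\mu_{ab}f(b)+\sum_tu_tf(t)\tag{7}$$
for every polynomial $f$ of degree at most $r$ with $f(0)=0$.

For each permutation $\omega$ of $[K]$, create the following covariates. For each $(a,b)$, create $\mu_{ab}$ covariates used by the tasks $\omega([a])$ in $Y$ and by $\omega([b])$ in $Y'$. For each $t$, create $u_t$ covariates unused in $Y$ and used by $\omega([t])$ in $Y'$. Properties 1, 3 and 4 hold with $s_0=(K-1)!\sum_{a,b}\mu_{ab}a$ and $M=K!\,D$.

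If $|U|=i$, then $U\subseteq\omega([t])$ for exactly $K!\binom ti/\binom Ki$ permutations. For $1\le i\le r$, this is a polynomial in $t$ of degree at most $r$ that vanishes at zero. Applying (7) to it gives property 2. ∎

**Proof of Theorem 2.** We may assume $\eta\le1$. Work on the event of Lemma A.1 with $\varepsilon=\eta/20$, and take $p$ large enough that $\kappa\le\varepsilon$.

(a) The classes shrink as $\theta$ grows, so assume $\theta=\theta_r+\eta\le2$. Let $Z\ne Z^*$ be feasible. Suppose it deletes $M_-$ entries of $Z^*$, adds $M_+$ entries, and uses $R$ irrelevant covariates. The budget gives $R\le M_+\le M_-$, so $M_-\ge1$.

By Lemma A.1(b) and (c), each deleted entry has weight at least $\theta-3\varepsilon$, and the added entries have total weight at most $R+\varepsilon M_+$. Lemma A.1(a) then gives
$$L(Z)-L(Z^*)\ge(1-\kappa)(\theta-3\varepsilon)M_--(1+\kappa)(R+\varepsilon M_+)\ge(\theta-8\varepsilon)M_--R.$$
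Applying (2) to each covariate gives $P_f(Z)-P_f(Z^*)\ge R-\theta_rM_-$. The objective therefore increases by at least $(\eta-8\varepsilon)M_->0$.

(b) Let $Z^*$ consist of $q=\lfloor s/s_0\rfloor$ copies of $Y$ on disjoint sets of covariates, together with $s-qs_0$ covariates used by all tasks. Set each nonzero coefficient to $\sqrt{\theta\tau}$. This matrix lies in $\mathcal B(m,\theta)$, and all weights are at most $2$.

Let $Z$ be any pattern with $d_H(Z,Z^*)\le s/(4s_0)$. Its supports have size at most $2s$. Let $h$ be the number of copies of $Y$ on whose covariates $Z$ agrees with $Z^*$. Since $s/(4s_0)\le q/2$, we have $h\ge q/2>0$ and $h\ge d_H(Z,Z^*)$.

Form $Z'$ by changing each of these $h$ copies into $Y'$. Choose each new covariate to be fresh for one of the tasks that will use it. Each $N_U$ is a sum over covariates, so $N_U(Z')=N_U(Z)$ for $1\le|U|\le r$. In particular, the two patterns have the same support sizes and the same value under every penalty of order $r$.

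The change deletes $hM$ entries, each of weight at most $\theta+3\varepsilon$. It adds $hM$ entries, of which at least $\theta_rhM$ have weight at least $1-\varepsilon$. Also, $d_H(Z,Z^*)+d_H(Z',Z^*)\le4hM$. Applying Lemma A.1(a) to both patterns gives
$$L(Z')-L(Z)\le hM\big[\theta+3\varepsilon-(1-\varepsilon)\theta_r+8\kappa\big]\le hM(12\varepsilon-\eta)<0.$$
Hence $Z$ is not optimal for any penalty of order $r$ and any budget. ∎

### A.4 Proof of Proposition 1

The class contains a pattern in which some covariate is used by exactly $m$ tasks. If $m\le K/2$, use two covariates that split the tasks into groups of sizes $m$ and $K-m$. If $s\ge m$, use the $K$ cyclic shifts of an interval of $m$ tasks. In either case, fill the remaining places with common covariates.

The rest is a standard change of measure. Set all nonzero coefficients to $\sqrt{\theta\tau}$. Let $\mathbb P_0$ be the law with that covariate removed. Let $\mathbb P_j$, with pattern $Z_j$, be the law with it placed at an otherwise unused position $j$. There are at least $p-Ks$ such positions.

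Under $\mathbb P_j$, the log-likelihood ratio $\log(d\mathbb P_j/d\mathbb P_0)$ is distributed as $V/2+\sqrt V\,G$. Here $V=2\theta\log p\cdot\chi^2_{mn}/n$, and $G$ is an independent standard normal. It is therefore at most $(1-\eta/2)\log p$ with probability $1-o(1)$, uniformly in $j$. Thus
$$\mathbb P_j(\hat Z=Z_j)\le o(1)+p^{1-\eta/2}\,\mathbb P_0(\hat Z=Z_j).$$
The events $\{\hat Z=Z_j\}$ are disjoint, so the average of the right side over $j$ tends to zero. ∎

### A.5 Proof of Corollary 2

Write $\Delta f(t)=f(t+1)-f(t)$. Let $m\le K-1$, and let $(f,\theta)$ satisfy (2) with $r=2$. Then $\Delta f$ is affine and $\Delta f(0)\ge1$. The pair $(a,b)=(K-1,K)$ gives $\Delta f(K-1)\ge0$. Hence $\Delta f(t)\ge1-t/(K-1)$ on $[0,K-1]$, and
$$\theta\ge\frac{f(m)}m\ge1-\frac{m-1}{2(K-1)}.$$

Conversely, take
$$f(t)=\frac t2+\frac{t(K-t)}{2(K-1)},\qquad\text{so that}\quad\Delta f(t)=1-\frac t{K-1}.$$
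This $f$ is concave, is nondecreasing on $\{0,\dots,K\}$, and has $f(1)=1$. For $b<a$ with $a\ge m$, concavity gives $(f(a)-f(b))/(a-b)\le f(a)/a\le f(m)/m$. So $f$ is optimal.

If $m=K$, then $f(t)=t/K+t(K-t)/K$ satisfies (2) with $\theta=1/K$, which is optimal.

In both cases, $P_f(Z)=c_0|Z|+(\delta/\tau)H(Z)$ for the stated $\delta$ and some $c_0>0$. Every feasible $Z$ has $|Z|\le|Z^*|$. Dropping the term $c_0|Z|$ can therefore only increase the advantage of $Z^*$, and the claim follows from Theorem 2(a). ∎

### A.6 Proof of Theorem 3

Put $\Psi(x)=(1+x)e^{-2x}$. This function decreases on $[0,\infty)$ and satisfies $\Psi(x+1)\ge e^{-2}\Psi(x)$. For $2\le m\le K/2$,
$$\sqrt{\frac m{2K}}\le\sqrt{\frac{m-1}{K-1}}\le\psi\le\frac54\sqrt{\frac mK}<1.\tag{8}$$

**Lemma A.3.** *Let $2\le m\le K/2$ and $1\le r\le\sqrt{K/8}$. Suppose that a real polynomial $g$ of degree at most $r$ satisfies*
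$$g(0)\ge1,\qquad|g(t)|\le\theta\ \ (t=m,\dots,K-1),\qquad\sum_{t=0}^{m-1}g(t)\le\theta m.$$
*Then $\theta\gtrsim\Psi(r\psi)$ and $\theta\ge1-10r^2m/K$.*

*Proof.* Let $I=[m,K-1]$, with length $N=K-1-m\ge K/4$, and let $\|g\|$ be the supremum norm on $I$. We pass from integers to $I$ as in Ehlich and Zeller (1964). Markov's inequality states that $\|g'\|\le2r^2\|g\|/N$. Every point of $I$ is within $1/2$ of an integer in $I$, so
$$\|g\|\le\frac{\theta}{1-4r^2/K}\le2\theta.$$

The map $x(t)=1+2(m-t)/N$ sends $I$ onto $[-1,1]$. For $t\le m$ we have $x(t)=\cosh2\phi(t)$, where $\phi(t)=\operatorname{arsinh}\sqrt{(m-t)/N}$. Put $y=r\phi(0)$, so that $y\le2r\sqrt{m/K}$.

Outside $[-1,1]$, the Chebyshev polynomial $T_r$ dominates every polynomial of degree at most $r$ that is bounded by one on $[-1,1]$. Thus $1\le g(0)\le\|g\|\cosh2y$. Since $1/\cosh 2y\ge1-2y^2$,
$$\theta\ge(1-4r^2/K)(1-2y^2)\ge1-10r^2m/K.$$

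To obtain the factor $1+r\psi$, we use the constraint on the sum. Let $J(t)=x(t)+\sqrt{x(t)^2-1}$, with the branch for which $|J|>1$ off $I$. The function $h=g/J^r$ is analytic on $\mathbb C\setminus I$ and bounded at infinity. The maximum principle gives $|h|\le2\theta$. The Schwarz lemma on the disc $|t|<m$ then gives $|h(t)-h(0)|\le4\theta|t|/m$.

For $t=0,\dots,m-1$, put $q_t=J(t)^r=e^{2r\phi(t)}$, and let $\bar t=\sum tq_t/\sum q_t$. Since $h(0)\ge e^{-2y}$,
$$\theta m\ge\sum_th(t)q_t\ge\Big(e^{-2y}-\frac{4\theta\bar t}m\Big)\sum_tq_t.$$
Rearranging,
$$\frac{e^{-2y}}\theta\le\frac m{\sum_tq_t}+\frac{4\bar t}m.\tag{9}$$

The function $\phi$ is concave on $[0,m]$ and $\phi(m)=0$. Hence $q_t\ge1+2y(1-t/m)$, and $\sum_tq_t\ge m(1+y)$. Also,
$$-\phi'(t)=\frac1{2\sqrt{(m-t)(N+m-t)}}\ge\frac1{2\sqrt{mK}},$$
so $q_{t+1}/q_t\le e^{-r/\sqrt{mK}}$. The distribution proportional to $q_t$ is therefore stochastically dominated by the geometric distribution with this ratio, whose mean is at most $\sqrt{mK}/r$. It follows that $\bar t/m\le\min\{1,2/y\}\le3/(1+y)$. Substituting both estimates into (9) gives $\theta\ge\Psi(y)/13$.

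Finally, $\phi(0)=\operatorname{artanh}\sqrt{m/(K-1)}$ and $m/(K-1)\le2/3$. The derivative of $\operatorname{artanh}$ is at most $3$ on $[0,\sqrt{2/3}]$, so
$$y-r\psi\le\frac{3r(\sqrt m-\sqrt{m-1})}{\sqrt{K-1}}\le1.$$
Therefore $\Psi(y)\ge e^{-2}\Psi(r\psi)$. ∎

**Proof of Theorem 3.** *Lower bounds.* If $(f,\theta)$ satisfies (2), then $g=\Delta f$ satisfies the three inequalities in Lemma A.3. This settles the case $r^2\le K/8$. If $r^2>K/8$, the bound $1-10r^2m/K$ is negative, and (8) gives
$$\Psi(r\psi)\le\Psi(\sqrt m/4)\lesssim1/m.\tag{10}$$
Both claims then follow from $\theta_r\ge1/m$.

*Upper bound.* Since $\theta_r\le1$, we may assume $r\psi\ge5$. Put $\ell=\lceil\sqrt{K/m}\,\rceil$ and $d=r-\ell-1$. By (8), $d\psi\ge r\psi-4\ge1$. Define
$$E_i(t)=\frac12\Big[1-T_i\Big(1-\frac{2(t-m)}{K-m}\Big)\Big],\qquad F=\frac{E_\ell}{\ell^2E_1},\qquad V=-E_dF.$$
All roots of $E_i$ lie in $[m,K]$, and $m$ is one of them. So $F$ is a polynomial, and $V$ is a polynomial of degree $r-2$ whose roots lie in $[m,K]$ and include $m$.

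On $[m,K]$, write $(t-m)/(K-m)=\sin^2\zeta$. Then $E_i=\sin^2(i\zeta)$, and $F$ is a normalized Fejér kernel. In particular, $0\le F\le1$ and $(t-m)F\le(K-m)/\ell^2\le m$. Hence
$$0\le-tV(t)\le2m\qquad(m\le t\le K).\tag{11}$$

For $t<m$, put $\varphi(t)=\operatorname{arsinh}\sqrt{(m-t)/(K-m)}$, so that $\varphi(1)=\psi$. Then
$$V=\sinh^2(d\varphi)\,\frac{\sinh^2(\ell\varphi)}{\ell^2\sinh^2\varphi}\ \ge\ \sinh^2(d\varphi)>0.\tag{12}$$
By the location of its roots, $V$ decreases on $(-\infty,m]$. Now define
$$t_0=\frac{\int_1^muV(u)\,du}{\int_1^mV(u)\,du},\qquad A=\int_0^1(t_0-u)V(u)\,du,\qquad f(t)=\frac1A\int_0^t(t_0-u)V(u)\,du.$$
Here $1<t_0<m$ and $A>0$. The polynomial $f$ has degree $r$, with $f(0)=0$ and $f(1)=f(m)=1$. It increases on $[0,t_0]$ and decreases on $[t_0,m]$. By (11), $0\le f'\le2m/A$ on $[m,K]$. In particular, $f\ge1$ on $[1,K]$.

The remaining constraints in (2) hold with $\theta=\max\{1/m,2m/A\}$:

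- For $b\ge m$, use the bounds on $f'$.
- For $1\le b<m$, we have $f(a)-f(b)\le f(a)-f(m)\le\theta(a-m)$.
- For $b=0$, we have $f(a)\le1+\theta(a-m)\le\theta a$.

It remains to bound $A$ from below. Let $t_i$ be the roots of $V$, with multiplicity, and put
$$\Lambda=-\frac{V'(1)}{V(1)}=\sum_i\frac1{t_i-1}\ge\frac1{m-1}.$$
For $0\le u\le m-1$, the factorization of $V$ gives $1-\Lambda u\le V(1+u)/V(1)\le e^{-\Lambda u}$. Therefore
$$t_0-1\ge\frac{\int_0^{1/\Lambda}u(1-\Lambda u)\,du}{\int_0^\infty e^{-\Lambda u}\,du}=\frac1{6\Lambda},\qquad A\ge(t_0-1)V(1)\ge\frac{\sinh^2(d\psi)}{6\Lambda}.$$
Take the logarithmic derivative of the identity in (12). Using $2|\varphi'(1)|=((m-1)(K-1))^{-1/2}$, the inequality $z\coth z\le1+z$, and (8), we obtain
$$\Lambda\le\frac{d\coth(d\psi)+\ell\coth(\ell\psi)}{\sqrt{(m-1)(K-1)}}\le\frac{2+r\psi}{m-1}.$$
Since $d\psi\ge r\psi-4\ge1$, we conclude that
$$\frac{2m}A\le\frac{24(2+r\psi)}{\sinh^2(d\psi)}\lesssim\Psi(r\psi).\qquad∎$$

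### A.7 Proof of Corollary 3

Since $\theta_1=1$ and $\theta_K=1/m$, we have $2\le r^*\le K$. Apply the lower bound in (3) at $r^*$ and the upper bound at $r^*-1$. As $\psi<1$, this gives $\Psi(x)\asymp1/m$ for $x=r^*\psi$. Equivalently,
$$2x-\log(1+x)=\log m+O(1).$$
The left side lies between $x$ and $2x$, so $1+x\asymp\log m$. Substituting this back gives the first claim.

Since $\theta_{r^*}\le1/2$, the last bound of Theorem 3 gives $(r^*)^2\ge K/(20m)$. Hence $x\gtrsim1$ and $x\asymp\log m$. The second claim follows from (8). ∎

### A.8 Proof of Proposition 2

Let $a,a'\in\{m,\dots,K\}$ satisfy $a+a'\le2K-m$. Arrange the tasks on a cycle. Starting at task $1$, lay down consecutive arcs of lengths $a$ and $a'$. Complete two full turns with one more arc if the remaining length is at most $K$, and with two arcs of nearly equal length otherwise. Every arc has length between $m$ and $K$.

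Assign one covariate to each arc, add $s-2$ common covariates, and set all nonzero coefficients to $\sqrt{\theta\tau}$. The resulting matrix lies in $\mathcal B(m,\theta)$.

For $1\le i\le\min\{a',K-a\}$, move tasks $a+1,\dots,a+i$ from the second covariate to the first. By Lemma A.1, w.h.p. this raises $L$ by at most $2\theta i$. Since $f$ is nonrandom and $P_f$ recovers the class, for large $p$ we must have
$$f(a+i)+f(a'-i)-f(a)-f(a')\ge-2\theta i.$$
The choices $(a,a',i)=(t,m+1,1)$ and $(m,t+1,1)$ give
$$|\Delta f(t)-\Delta f(m)|\le2\theta\qquad(m\le t\le K-1).$$
The choice $(m,m,m)$ then gives
$$f(m)\le f(2m)-f(m)+2\theta m\le m\,\Delta f(m)+4\theta m.$$

Finally, take $(a,a')=(m,m+1)$, and replace the second covariate by a fresh one in a single task. W.h.p. this changes $L$ by at most $2\theta-1$. Hence $f(1)-\Delta f(m)\ge1-2\theta$ for large $p$.

These bounds show that $g(t)=\Delta f(t)-\Delta f(m)+2\theta$ satisfies the three inequalities in Lemma A.3, with $6\theta$ in place of $\theta$. Thus $\theta\gtrsim\Psi(r\psi)$ when $r^2\le K/8$. Proposition 1 gives $\theta\ge1/m$, which covers the case $r^2>K/8$ by (10). The upper bound in (3) now yields $\theta\gtrsim\theta_r$. ∎
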